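# MINIMAX ESTIMATION OF NESTED COST FUNCTIONS FROM DATA ON COSTS AND FACTOR SHARES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Factor shares are derivatives of the log cost function, and observing them accelerates nonparametric estimation. For an unrestricted technology, however, they remove at most two dimensions. We study technologies with any fixed number of inputs, arranged in a tree of weakly separable nests. The aggregators are unknown, have smoothness at least two, and have shares bounded away from zero. The design is random, with a density bounded away from zero and infinity. We determine the minimax rate for every tree and every set of observed shares, apart from a logarithmic factor in one borderline case. The tree need not be known, nor need the design density if the aggregators are smooth enough. A unit cost function can be estimated root-$n$ consistently if and only if every nest is binary and contains an input whose share is observed. A single share can therefore suffice, however many inputs there are. Under further smoothness, and with the tree and error covariance known, we obtain an efficient estimator with a Gaussian limit in $L_2$. If nests may overlap and there are at least four inputs, root-$n$ consistency can fail even when all nests are binary and all shares are observed.

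**KEYWORDS.** Curse of dimensionality, derivative data, efficiency, minimax rate, nested technology, root-$n$ consistency, Shephard's Lemma, weak separability.

**SHORT TITLE.** Nested cost functions.

## 1. INTRODUCTION

Economists who model production with many inputs usually group them into nests. Fuels are aggregated into energy, energy is combined with capital, and so on (see e.g. Leontief, 1947; Sato, 1967; Gorman, 1968; Fuss, 1977; Blackorby *et al.*, 1978). Each nest is then given a parametric form, and the model is fitted to data on costs and factor shares. We ask how much is lost, in rate of convergence, if the nests are kept and the parametric forms are discarded.

By Shephard's Lemma the shares are derivatives of log cost. Hall and Yatchew (2007, 2010) showed that noisy data on derivatives can improve nonparametric rates. Their series estimator recovers a cost function with two or three inputs almost as quickly as if output were its only argument. Each further input, however, adds a dimension. Moreover, root-$n$ consistency of that estimator requires derivative data in every coordinate, and requires derivatives of order above one as soon as there are two coordinates. Such data are seldom available.

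An example shows how nesting changes matters. Let $x_1,x_2,x_3$ be log prices, and let log unit cost be
$$g(x)=x_3+u_2(z-x_3),\qquad z=x_2+u_1(x_1-x_2),$$
with $u_1$ and $u_2$ unknown. The share of the first input is $u_2'(z-x_3)\,u_1'(x_1-x_2)$, and so carries derivative information about both functions. We shall see that this share, together with costs, permits estimation of $g$ with mean integrated squared error $O(n^{-1})$. The same holds for a chain of any length.

Our main result, Theorem 4.1, treats an arbitrary tree of nests and an arbitrary set of observed shares. It assumes smooth aggregators, shares bounded away from zero, and a random design whose density is bounded above and below. A nest with $d$ branches has $d-1$ relative prices as arguments. Each branch containing an observed share removes one of these dimensions, up to a maximum of two, and the hardest nest determines the rate. Thus, with all shares observed and no more than three branches per nest, Hall and Yatchew's conclusion for two or three inputs holds for any number of inputs. In the root-$n$ case, and under additional conditions, Theorem 4.3 gives an efficient estimator and its limit distribution.

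These conclusions do not follow merely from the nests being small. Theorem 6.1 shows that, if a price may enter several nests, the worst-case improvement in the exponent due to share data tends to zero as the number of inputs grows.

The closest earlier results on derivative data are those of Dai and Chien (2017) and Dai (2022), for smoothing spline ANOVA models. With all first derivatives observed, they obtain the rate $n^{-1}$ for additive functions, $n^{-1}\log n$ for two-way interactions, and polynomially slower rates for higher interactions. Nested cost functions form a nonlinear class and generally have interactions of every order. See also Brogat-Motte *et al.* (2026) and Doumèche (2026), who study differential information in kernel and Sobolev classes. Without derivative data, it is known that the rate for a composition is governed by its hardest component (Horowitz and Mammen, 2007; Schmidt-Hieber, 2020; Liu *et al.*, 2025). Menzel (2021) uses nested technologies as sieves. We know of no earlier minimax theory for nested models with derivative data.

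Section 2 gives the model and Section 3 constructs the estimator. Section 4 states rates and the limit distribution, and Section 5 discusses examples. Section 6 treats overlapping nests. Proofs are in the appendices. The number of inputs is fixed throughout, and we do not address computation.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L_2$ norm and inner product, and $\mathbf 1$ for a vector of ones. The norm $\|u\|_{C^s}$ is the largest of the suprema of the derivatives of $u$ of order less than $s$, and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Positive constants $c$ and $C$ depend only on the fixed parameters of the model, and $n$ is assumed sufficiently large.

## 2. MODEL

Let $x\in\mathcal R=[0,1]^p$, where $p\ge2$, be the vector of log prices. Let $q\in\mathcal Q=[0,1]^k$ be the vector of outputs, and let $g(q,x)$ be log cost. The case $k=0$ corresponds to a unit cost function under constant returns to scale. The share of input $j$ is $\partial_jg=\partial g/\partial x_j$.

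Let $B\subseteq\{1,\dots,p\}$ index the observed shares, and write $\nabla_Bg$ for the vector whose entries are $g$ itself and $\partial_jg$, $j\in B$. We observe independent, identically distributed triples $(Q_i,X_i,Y_i)$ satisfying
$$Y_i=\nabla_Bg(Q_i,X_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{2.1}$$
Fix $s\ge2$ and $L>p$. The density $f$ of $(Q_i,X_i)$ lies between $1/L$ and $L$ on $\mathcal Q\times\mathcal R$. The errors satisfy $E(\varepsilon_i\mid Q_i,X_i)=0$ and $E(|\varepsilon_i|^2\mid Q_i,X_i)\le L$. In particular, prices may be dependent, and errors may be heteroscedastic and correlated across equations.

A *tree* $\mathcal T$ is a collection of subsets of $\{1,\dots,p\}$, called *nests*. Each nest has at least two elements, any two nests are disjoint or one contains the other, and the whole set is a nest, called the root. The *branches* of a nest $v$ are the maximal nests and singletons strictly contained in it. Denote them by $v_1,\dots,v_{d_v}$, listing first those that meet $B$. Price indices are defined by
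$$z_{\{j\}}=x_j,\qquad z_v=U_v(q,z_{v_1},\dots,z_{v_{d_v}}),\qquad g=z_{\rm root}.\tag{2.2}$$
The aggregators $U_v:\mathcal Q\times\mathbb R^{d_v}\to\mathbb R$ satisfy
$$U_v(q,z+t\mathbf 1)=U_v(q,z)+t,\quad \frac{\partial U_v}{\partial z_i}\ge\frac1L,\quad |U_v(q,0)|\le L,\quad \|\nabla U_v\|_{C^{s-1}}\le L,\tag{2.3}$$
where $\nabla$ is the gradient in all arguments. The first condition is homogeneity of degree one in prices, and the second keeps shares within each nest away from zero. Output may enter every nest. Write $\mathcal F(\mathcal T)$ for the resulting class of functions $g$, and $\mathcal F_0(\mathcal T)$ for its version with $k=0$. Each section $g(q,\cdot)$ belongs to $\mathcal F_0(\mathcal T)$.

Let $d$ be a known upper bound for the numbers $d_v$. We assume that
$$\text{either } f \text{ is known, or } s>1+\tfrac12(k+d-1).\tag{2.4}$$
No smoothness of $f$ is required. The minimax risk is
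$$R_n=\inf_{\hat g}\,\sup\,E\|\hat g-g\|^2,$$
where the supremum is over $g$ in the class, over error distributions and, if it is unknown, over $f$.

Finally, let $\ell_v$ be the number of the branches $v_1,\dots,v_{d_v-1}$ that meet $B$, and define
$$D_v=k+d_v-1-\min(\ell_v,2),\qquad D=\max_{v\in\mathcal T}D_v.\tag{2.5}$$
Put $\Lambda_n=\log n$ if some nest has both $D_v=D$ and $\ell_v=2$, and put $\Lambda_n=1$ otherwise.

## 3. THE ESTIMATOR AND ITS INGREDIENTS

*3.1. Generalised Fourier coefficients.* Define
$$\|\varphi\|_B^2=\int|\nabla_B\varphi|^2,\qquad \|\psi\|_*=\sup\{\langle\psi,\varphi\rangle:\|\varphi\|_B\le1\}.$$
Then $\|\psi\|_*\le\|\psi\|$. The dual norm measures the accuracy with which a coefficient $\langle g,\psi\rangle$ can be estimated. Let $\mathcal G$ be the union of the classes $\mathcal F(\mathcal T)$ over trees with at most $d$ branches per nest.

**Lemma 3.1.** *Assume (2.4). For each $\psi\in L_2(\mathcal Q\times\mathcal R)$ and $m\ge1$ there is an estimator $\hat\theta(\psi)$, based on $m$ observations, such that uniformly in $g\in\mathcal G$,*
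$$E\{\hat\theta(\psi)-\langle g,\psi\rangle\}^2\le Cm^{-1}\|\psi\|_*^2.$$

When $f$ is unknown we take $\hat\theta(\psi)=\sum_i\gamma_i^{\rm T}Y_i$, where the vectors $\gamma_i$ minimise
$$\sup_{g'\in\mathcal G}\Big\{\sum_i\gamma_i^{\rm T}\nabla_Bg'(Q_i,X_i)-\langle g',\psi\rangle\Big\}^2+\sum_i|\gamma_i|^2.\tag{3.1}$$
This is a minimax linear estimator in the sense of Donoho (1994). The device of analysing it by comparison with inverse-density weights is taken from Hirshberg and Wager (2021).

*3.2. Expansion about a trial function.* Given $\tilde g\in\mathcal F_0(\mathcal T)$, with indices $\tilde z_v$, define the relative prices and the total share of nest $v$ by
$$\tilde y_v=(\tilde z_{v_i}-\tilde z_{v_{d_v}})_{i<d_v},\qquad \tilde a_v=\sum_{j\in v}\partial_j\tilde g.$$
For $0<h\le\frac12$, partition $\mathbb R^{d_v-1}$ into cubes of side $h$. Let $\mathcal S_v(\tilde g,h)$ be the space of functions $\tilde a_v\,w(\tilde y_v)$ on $\mathcal R$ for which $w$ is a polynomial of degree less than $s$ on each cube. Construct an orthonormal basis of this space cube by cube.

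**Lemma 3.2.** *The sum of $\|\psi\|_*^2$ over this basis is at most $Ch^{\min(\ell_v,2)-(d_v-1)}$ if $\ell_v\ne2$. If $\ell_v=2$ the same bound holds with an additional factor $\log(1/h)$.*

For a binary nest that meets $B$, the sum stays bounded as the number of terms increases. This is the source of root-$n$ consistency. To exploit it we must show that errors in different nests cannot cancel one another, and it is here that the tree structure is used. Put $\kappa=(s-1)/(s+p/2)$.

**Proposition 3.3.** *Let $g,\tilde g\in\mathcal F_0(\mathcal T)$ and $\epsilon=\|g-\tilde g\|$. There are functions $w_v$, with $\|w_v\|_{C^s}\le C$, such that*
$$\|w_v(\tilde y_v)\|\le C\epsilon,\qquad \Big\|g-\tilde g-\sum_{v\in\mathcal T}\tilde a_v\,w_v(\tilde y_v)\Big\|\le C\epsilon^{1+\kappa}.\tag{3.2}$$

*3.3. Definition of $\hat g$.* Fix a tree $\mathcal T$ and a point $q\in\mathcal Q$. Let $K_h$ be a kernel, supported on a subcube of $\mathcal Q$ of side $h$ containing $q$, which is bounded by $Ch^{-k}$ and reproduces at $q$ all polynomials of degree less than $s$. If $k=0$, take $K_h=1$. For a finite-dimensional space $\mathcal S\subset L_2(\mathcal R)$ with orthonormal basis $\{\psi\}$, define the series estimator
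$$\hat P(\mathcal S,h)=\sum_\psi\hat\theta(K_h\otimes\psi)\,\psi.$$

Let $\mathcal N\subset\mathcal F_0(\mathcal T)$ be a finite $n^{-1}$-net, with a fixed representation (2.2) for each member. Put $h=(\Lambda_n/n)^{1/(2s+D)}$ and $T=\lceil\log_4n\rceil$. Let $\epsilon_0$ be a small constant, specified in Appendix A.4. The following steps use disjoint subsamples.

(i) From $\lfloor n/4\rfloor$ observations compute $\hat P(\mathcal S_0,h_0)$, and let $g_0$ be the nearest member of $\mathcal N$. Here the cosine-series space $\mathcal S_0$ and the bandwidth $h_0$ do not depend on $n$. They are chosen so that smoothing in $q$, followed by projection onto $\mathcal S_0$, alters each section by at most $\epsilon_0/8$.

(ii) For $t=1,\dots,T$, use $n_t=\lfloor2^{t-T}n/4\rfloor$ new observations to compute $\hat P_v=\hat P\{\mathcal S_v(g_{t-1},h),h\}$ for each nest. With $\Pi_v$ denoting projection onto $\mathcal S_v(g_{t-1},h)$, choose $g_t$ to minimise
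$$\sum_{v\in\mathcal T}\|\Pi_vg'-\hat P_v\|^2\quad\text{over } g'\in\mathcal N \text{ with } \|g'-g_0\|\le\epsilon_0.\tag{3.3}$$
Set $\hat g_{\mathcal T}(q,\cdot)=g_T$. Do this for each $q$ on a grid of mesh $1/n$, and extend to $\mathcal Q$ as a step function.

(iii) Carry out (i) and (ii), on the same subsamples, for every tree with at most $d$ branches per nest. From the remaining observations compute $\hat g=\sum_\psi\hat\theta(\psi)\psi$, summing over an orthonormal basis for the span of the functions $\hat g_{\mathcal T}$.

## 4. RATES OF CONVERGENCE AND LIMIT DISTRIBUTION

*4.1. Mean integrated squared error.*

**Theorem 4.1.** *Assume the model of Section 2, including (2.4). For every $B$ and every tree $\mathcal T$ with at most $d$ branches per nest, the estimator $\hat g$ satisfies*
$$\sup_{g\in\mathcal F(\mathcal T)}E\|\hat g-g\|^2\le C(\Lambda_n/n)^{2s/(2s+D)}.\tag{4.1}$$
*Conversely, the minimax risk over $\mathcal F(\mathcal T)$ satisfies*
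$$R_n\ge c\,n^{-2s/(2s+D)},\qquad\text{and}\qquad R_n\ge c\,\Lambda_n/n\ \text{ if } D=0.\tag{4.2}$$
*The lower bounds hold even if $f$ and $\mathcal T$ are known, the errors are normal, and the cost function of every nest is required to be concave in prices.*

The bounds agree up to constants unless $D>0$ and $\Lambda_n=\log n$. In that case we have not determined the exact power of the logarithm. Root-$n$ consistency requires precisely that $D=0$ and $\Lambda_n=1$, and so (2.5) gives the following criterion.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, $R_n=O(n^{-1})$ if and only if $k=0$, every nest has two branches, and every nest contains an input whose share is observed.*

*4.2. Efficient estimation in the root-$n$ case.* Suppose that the criterion of Corollary 4.2 is met and that $\mathcal T$ is known. Suppose too that the errors are independent of the design, with a known nonsingular covariance matrix $\Sigma$. Define the information inner product by
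$$\langle\varphi,\varphi'\rangle_I=E\{\nabla_B\varphi(X_1)^{\rm T}\Sigma^{-1}\nabla_B\varphi'(X_1)\}.$$
Its norm is equivalent to $\|\cdot\|_B$. With $a_v$ and $y_v$ computed at the true $g$, let $\mathcal H_0$ consist of the functions $\sum_va_vw_v(y_v)$ with $\|w_v\|_{C^s}<\infty$. Let $\mathcal H$ be its closure in this norm.

Compute $\tilde g=\hat g_{\mathcal T}$ from $\lfloor n/\log n\rfloor$ observations, and put
$$\mathcal E=\{g'-\tilde g:\ g'\in\mathcal F_0(\mathcal T),\ \|g'-\tilde g\|\le n^{-1/2}\log n\}.$$
Attach to each of the remaining $m$ observations a vector $\gamma_i$ of functions in $L_2(\mathcal R)$, and define
$$V(\gamma)=\sum_i\int\gamma_i^{\rm T}\Sigma\gamma_i,\qquad b(\gamma)=\sup_{e\in\mathcal E}\Big\|\sum_i\gamma_i^{\rm T}\nabla_Be(X_i)-e\Big\|.$$
Let $\hat\gamma$ minimise $V(\gamma)+b(\gamma)^2\log n$, and set
$$\check g=\tilde g+\sum_i\hat\gamma_i^{\rm T}\{Y_i-\nabla_B\tilde g(X_i)\}.$$
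This estimator does not require knowledge of $f$.

**Theorem 4.3.** *In the setting of this subsection, assume that $(s-2)^2>2+p/2$ and that the true aggregators satisfy (2.3) with some constant smaller than $L$. Then $\mathcal H$ has a basis $\varphi_1,\varphi_2,\dots$ which is orthonormal for $\langle\cdot,\cdot\rangle_I$ and orthogonal in $L_2$, and the numbers $\mu_\nu=\|\varphi_\nu\|^2$ are summable. With $Z_1,Z_2,\dots$ independent and standard normal,*
$$n^{1/2}(\check g-g)\to\sum_\nu Z_\nu\varphi_\nu\ \text{ in } L_2(\mathcal R),\qquad n\int_{\mathcal R}(\check g-g)^2\to\sum_\nu\mu_\nu Z_\nu^2,$$
*both in distribution. If the errors are normal, then $\langle\check g,\psi\rangle$ is asymptotically efficient for every $\psi\in L_2(\mathcal R)$.*

Hall and Yatchew (2010) pointed out that integrated squared error has a nondegenerate limit in root-$n$ derivative problems. Theorem 4.3 shows that the phenomenon persists in this nonlinear model.

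## 5. PARTICULAR CASES

*5.1. All shares observed.* If the largest nest has $d$ branches, then $D=k+\max(d-3,0)$, with $\Lambda_n=\log n$ just when $d=3$. A technology with no separability has one nest and $d=p$, and for $k=1$ we recover the variance orders found by Hall and Yatchew (2010). In general, the exponent is that for an unrestricted technology with only $d$ inputs. Without share data, $D=k+d-1$.

*5.2. Few shares observed.* In a binary tree, every nest contains a nest consisting of two single inputs. For $k=0$, root-$n$ consistency therefore requires one observed share from each such pair, and nothing more. The chain $\{1,2\}\subset\{1,2,3\}\subset\dots\subset\{1,\dots,p\}$ has just one such pair. The share of input 1 gives the rate $n^{-1}$. On the other hand, the shares of all of inputs $3,\dots,p$ give only $n^{-2s/(2s+1)}$, the same rate as cost data alone.

## 6. OVERLAPPING NESTS

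Call a *network* any finite acyclic system of the form (2.2) in which each aggregator satisfies (2.3) and has at most $d$ price arguments, but in which a price or index may be an argument of several aggregators. This occurs, for example, when the same fuel is used at several stages of production.

**Theorem 6.1.** *Let $k=0$, $p\ge4$, $2\le d\le p$ and $B=\{1,\dots,p\}$, and assume (2.4). Put*
$$D^*=(d-1)\,\frac{p-3}{p-1}.$$

*(a) For every fixed network, $R_n\le Cn^{-2s/(2s+D^*)}$.*

*(b) There is a network, depending only on $p$ and $d$, for which $R_n\ge c\,n^{-2s/\{2s+\alpha(p-3)\}}$ for each fixed $\alpha$ satisfying $0<\alpha\le(d-1)/(p-1)$ and $\alpha<1/s$.*

*For the network in (b), root-$n$ consistency is impossible for every $s$, and the rate in (a) is exact if $p-1>s(d-1)$.*

For instance, take ten inputs, binary nests and $s=2$. A tree has rate $n^{-4/5}$ without share data and $n^{-1}$ with it. The worst network has rate $n^{-36/43}$ even when all shares are observed.

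The network in (b) has a number of nests that is exponential in $p$. Its construction interleaves digits, as in versions of Kolmogorov's (1957) superposition theorem; see Schmidt-Hieber (2021). The interleaving is made smooth by working on Cantor sets, an idea that goes back to Whitney (1935). We leave open the worst-case exponent when $p-1\le s(d-1)$.

## A. APPENDICES

*A.1. Proof of Lemma 3.1.* By the Riesz theorem there is a vector function $\xi$ with $\int|\xi|^2=\|\psi\|_*^2$ such that $\langle g,\psi\rangle=\int\xi^{\rm T}\nabla_Bg$ for all $g\in\mathcal G$. Put $\gamma_i^*=m^{-1}(\xi/f)(Q_i,X_i)$. Then $\sum_i\gamma_i^{*\rm T}Y_i$ is unbiased. Its variance is at most $Cm^{-1}\|\psi\|_*^2$, because $E(|Y_i|^2\mid Q_i,X_i)\le C$. This settles the case of known $f$.

For unknown $f$, the mean squared error given the design is at most $C$ times the minimum of (3.1). It is therefore at most $C$ times the value of (3.1) at $\gamma^*$. There, the second term has expectation at most $Lm^{-1}\|\psi\|_*^2$.

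For the first term we use Theorem 2.14.1 of van der Vaart and Wellner (1996). If a class of functions has envelope $F$ and uniform entropy integral $J$, then the supremum of its centred sample means has second moment at most $CJ^2E(F^2)/m$. Apply this to $\{\xi^{\rm T}\nabla_Bg'/f:g'\in\mathcal G\}$, with $F=C|\xi|$.

By homogeneity, each aggregator is determined by a $C^s$ function of at most $k+d-1$ variables, which is evaluated only on a bounded set. Since $s\ge2$, the map from the aggregators and their gradients to $\nabla_Bg'$ is Lipschitz in supremum norm. The entropy bound for Hölder balls (*ibid.*, Theorem 2.7.1) thus provides a supremum-norm $\epsilon$-cover of $\{\nabla_Bg'\}$ whose size has logarithm at most $C\epsilon^{-(k+d-1)/(s-1)}$. By (2.4) the exponent is less than 2, and so $J\le C$. The same proof applies when $\mathcal G$ is the class generated by a fixed network. ∎

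*A.2. Proof of Lemma 3.2.* Choose $\ell$ coordinates in $B$, denote them collectively by $x'$, and denote the others by $x''$. For $j\in\{0,1,\dots\}^\ell$, let $\psi_j(x'')$ be the coefficients of $\psi$ in the orthonormal cosine basis in $x'$. Integration by parts against the sine basis, which vanishes at the endpoints, gives $\|\varphi\|_B^2\ge\sum_j(1+|j|^2)\int\varphi_j^2\,dx''$. By duality,
$$\|\psi\|_*^2\le h^2\|\psi\|^2+\sum_{|j|\le1/h}(1+|j|^2)^{-1}\int\psi_j^2\,dx''.\tag{A.1}$$

Take $\ell=\ell_v$, with one coordinate from each of the first $\ell_v$ branches. For fixed $x''$ and $i\le\ell$, the $i$th component of $\tilde y_v$ depends only on the $i$th chosen coordinate, and has slope at least $L^{-p}$ in it. A basis function $\psi$ is therefore supported, for fixed $x''$, in a box with sides at most $L^ph$. By the Cauchy–Schwarz inequality, $\int\psi_j^2\,dx''\le Ch^\ell$.

The sum $\sum_{|j|\le1/h}(1+|j|^2)^{-1}$ is the variance sum of Hall and Yatchew (2010). It is bounded for $\ell\le1$, is $O\{\log(1/h)\}$ for $\ell=2$, and is $O(h^{2-\ell})$ for $\ell\ge3$. Hence $\|\psi\|_*^2\le Ch^{\min(\ell,2)}$, with an extra logarithm when $\ell=2$. Since $\tilde y_v$ is bounded, there are at most $Ch^{-(d_v-1)}$ basis functions. ∎

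*A.3. Proof of Proposition 3.3.*

*Step 1: averaging.* Fix a nest $v$ other than the root, and relabel its inputs $1,\dots,r$. Because $\mathcal T$ is a tree, these prices enter $g$ only through $z_v$. Integrating out the other prices, as in marginal integration (Linton and Nielsen, 1995), turns $g$ into $H(z_v)$. Here $H$ is an increasing bijection of $\mathbb R$ with slope at least $L^{-p}$. Likewise $\tilde g$ becomes $\tilde H(\tilde z_v)$.

Jensen's inequality gives $\|H(z_v)-\tilde H(\tilde z_v)\|\le\epsilon$, and therefore
$$\|z_v-H^{-1}\tilde H(\tilde z_v)\|\le L^p\epsilon.\tag{A.2}$$

*Step 2: homogeneity.* Change variables from $x\in[0,1]^r$ to
$$\eta=(x_1-x_r,\dots,x_{r-1}-x_r),\qquad t=\tilde z_v(x)-\tilde z_v(0).$$
Since $t=x_r+\tilde z_v(\eta,0)-\tilde z_v(0)$, the Jacobian is 1. Let $\Omega$ be the image of the cube, and put $\rho(t)=\min(t,1-t)$ for $0\le t\le1$.

The gradient of $\tilde z_v$ has entries that are at least $L^{-p}$ and sum to 1. Thus $|x-t\mathbf 1|_\infty\le2|\eta|_\infty$ everywhere. On the cube we also have $t\ge L^{-p}\max_jx_j$ and $1-t\ge L^{-p}\max_j(1-x_j)$. It follows that
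$$\{|\eta|_\infty\le\tfrac12\rho(t)\}\subseteq\Omega\subseteq\{|\eta|_\infty\le L^p\rho(t)\}.\tag{A.3}$$

By homogeneity, $z_v-\tilde z_v$ is a function $F(\eta)$ of $\eta$ alone. On the other hand, $H^{-1}\tilde H(\tilde z_v)-\tilde z_v$ is a function $G(t)$ of $t$ alone. In this notation (A.2) states that
$$\int_\Omega\{F(\eta)-G(t)\}^2\le C\epsilon^2.\tag{A.4}$$

Let $c_v$ be the mean of $G$ on $[\frac14,\frac34]$. The set $\{|\eta|_\infty\le\frac18\}\times[\frac14,\frac34]$ lies in $\Omega$. Jensen's inequality and (A.4) therefore give $\int_{|\eta|_\infty\le1/8}(F-c_v)^2\le C\epsilon^2$.

The set $\{|\eta|_\infty\le\frac14\rho(t)\}$ also lies in $\Omega$, and on it $|\eta|_\infty\le\frac18$. Integrating $(G-c_v)^2\le2(G-F)^2+2(F-c_v)^2$ over this set, we obtain
$$\int_0^1\{G(t)-c_v\}^2\rho(t)^{r-1}\,dt\le C\epsilon^2.$$
By the second inclusion in (A.3), $\int_\Omega(G-c_v)^2\le C\epsilon^2$. A further use of (A.4) yields $\|z_v-\tilde z_v-c_v\|\le C\epsilon$.

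The constants $c_v$ are bounded. Subtract them from the indices $z_v$, and shift the arguments and values of the aggregators to compensate. This leaves $g$, homogeneity and all bounds on derivatives unchanged. We may thus assume that
$$\|z_v-\tilde z_v\|\le C\epsilon\quad\text{for every nest } v.\tag{A.5}$$

*Step 3: expansion.* The difference $U_v-\tilde U_v$ is invariant under shifts along $\mathbf 1$, and so is a function $w_v$ of relative prices. Multiply it by a smooth cut-off equal to 1 on a fixed cube containing the range of $\tilde y_v$, so that $\|w_v\|_{C^s}\le C$. Then
$$z_v-\tilde z_v=w_v(\tilde y_v)+\sum_i\bar b_{vi}\,(z_{v_i}-\tilde z_{v_i}),\tag{A.6}$$
where $\bar b_{vi}\in[0,1]$ is the mean of $\partial U_v/\partial z_i$ on the segment joining the two argument vectors. The first part of (3.2) follows from (A.5) and (A.6).

Iterating (A.6) gives $g-\tilde g=\sum_v\bar a_vw_v(\tilde y_v)$, where $\bar a_v$ is the product of the factors $\bar b$ on the path from the root to $v$. Replace each factor by the corresponding derivative evaluated at the indices of $g$. By the chain rule and homogeneity, the product becomes $\sum_{j\in v}\partial_jg$. Since the gradients of the aggregators are Lipschitz,
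$$\|\bar a_v-\tilde a_v\|_\infty\le C\max_{v'}\|z_{v'}-\tilde z_{v'}\|_\infty+C\|\nabla(g-\tilde g)\|_\infty.$$

If $\|u\|_{C^s}\le C$ on $\mathcal R$, comparison with Taylor polynomials on cubes of side $\lambda\le1$ shows that
$$\|u\|_\infty+\|\nabla u\|_\infty\le C(\lambda^{-1-p/2}\|u\|+\lambda^{s-1}).$$
Optimising over $\lambda$ bounds the left side by $C\|u\|^\kappa$. Hence $\|\bar a_v-\tilde a_v\|_\infty\le C\epsilon^\kappa$, which proves the second part of (3.2). ∎

*A.4. Proof of (4.1).* Fix the true tree and a grid point $q$. Choose $g^*\in\mathcal N$ within $1/n$ of $g(q,\cdot)$. The stochastic error in step (i) has mean square $O(n^{-1})$, by Lemma 3.1. Chebyshev's inequality shows that $\|g_0-g^*\|\le\epsilon_0$ outside an event of probability $O(n^{-1})$. The loss is bounded, so that event contributes $O(n^{-1})$ to the risk. We condition on a first subsample for which the inequality holds. Then $g^*$ is admissible in (3.3).

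At stage $t$, put $\delta_t=\|g_t-g^*\|$ and $\zeta_t^2=\sum_v\|\Pi_vg^*-\hat P_v\|^2$. Smoothing with $K_h$ changes $g(q,\cdot)$ by $O(h^s)$, and $\|K_h\otimes\psi\|_*^2\le Ch^{-k}\|\psi\|_*^2$. Conditional on earlier stages, Lemmas 3.1 and 3.2 therefore give
$$E\zeta_t^2\le C\big(h^{2s}+n_t^{-1}h^{-D}\Lambda_n\big).\tag{A.7}$$
The definition of $g_t$ implies that $\|\Pi_v(g_t-g^*)\|\le2\zeta_t$ for each $v$.

Apply Proposition 3.3, with $\tilde g=g_{t-1}$, first to $g_t$ and then to $g^*$. Both are within $2\epsilon_0$ of $g_{t-1}$. Replace each $w_v$ by its piecewise Taylor approximation, with error $O(h^s)$, and subtract the two expansions. We obtain $g_t-g^*=\sum_v\chi_v+\Delta$, where $\chi_v\in\mathcal S_v(g_{t-1},h)$ and
$$\|\chi_v\|\le C(\delta_{t-1}+\delta_t+h^s),\qquad \|\Delta\|\le C\epsilon_0^\kappa(\delta_{t-1}+\delta_t)+Ch^s.$$
Taking the inner product with $g_t-g^*$ gives
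$$\delta_t^2\le C(\delta_{t-1}+\delta_t+h^s)\,\zeta_t+C\delta_t\{\epsilon_0^\kappa(\delta_{t-1}+\delta_t)+h^s\}.$$
Here $C$ does not depend on $\epsilon_0$. Choose $\epsilon_0$ so that $C\epsilon_0^\kappa\le1/20$. Young's inequality then yields
$$\delta_t^2\le\tfrac14\delta_{t-1}^2+C(\zeta_t^2+h^{2s}).$$

Iterating, and using (A.7) and $n_t\ge c2^{t-T}n$, we find that
$$E\delta_T^2\le C4^{-T}+C\sum_{t\le T}4^{t-T}\big(h^{2s}+2^{T-t}n^{-1}h^{-D}\Lambda_n\big)\le C(\Lambda_n/n)^{2s/(2s+D)}.$$
This is uniform in $q$. Since $g$ is Lipschitz in $q$, the same bound holds for $E\|\hat g_{\mathcal T}-g\|^2$. The space in step (iii) has bounded dimension and contains $\hat g_{\mathcal T}$. By Lemma 3.1, that step adds at most $C/n$ to the risk. ∎

*A.5. Proof of (4.2).* Take the errors to be independent and normal with a fixed small variance. We use Assouad's lemma (see Tsybakov, 2009, Section 2.7) in the following form. Suppose that all the functions $g^0+\sum_\nu\omega_\nu\psi_\nu$, with $\omega_\nu=\pm1$, belong to the class. Suppose too that $n\|\psi_\nu\|_B^2\le C$, and that the $\psi_\nu$ are orthogonal for a measure $M$ with Lebesgue density at most $C$. Changing one sign then gives bounded Kullback–Leibler divergence, and
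$$R_n\ge c\sum_\nu\int\psi_\nu^2\,dM.\tag{A.8}$$

Let $g^0$ be the Cobb–Douglas technology in which each aggregator is the mean of its price arguments. Since $L>p$, we may add to any $U_v$ a function $w(q,y_v)$ of sufficiently small $C^s$ norm without violating (2.3).

Such perturbations also preserve concavity. Indeed, concavity in price levels is equivalent to negative semidefiniteness of $\nabla_z^2U+\nabla_zU\nabla_zU^{\rm T}-\operatorname{diag}(\nabla_zU)$. This matrix always annihilates $\mathbf 1$, and at $g^0$ it is negative definite on the orthogonal complement of $\mathbf 1$.

Perturb a single nest having $D_v=D$. The other aggregators are linear, so $g$ changes by a fixed positive multiple of $w(q,y_v)$. The map $x\mapsto y_v$ is linear and onto, and sends the centre of $\mathcal R$ to zero. Under Lebesgue measure, therefore, $y_v$ has a bounded density, which is bounded below on some cube $[0,\lambda]^{d_v-1}$. Put $h=n^{-1/(2s+D)}$.

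If $\ell_v\ge2$, take disjoint smooth bumps of height $ch^s$ and side $h$ in $\mathcal Q\times[0,\lambda]^{d_v-1}$, filling a fixed proportion of that set. Each has $\|\psi_\nu\|_B^2\le Ch^{2s-2+k+d_v-1}=C/n$.

If $\ell_v\le1$, take such bumps in just the $D$ variables consisting of $q$ and the last $d_v-1-\ell_v$ components of $y_v$. When $D=0$ this means a single constant. None of these variables involves a price in $B$, so $\|\psi_\nu\|_B^2\le Ch^{2s+D}=C/n$. In both cases (A.8) gives $R_n\ge ch^{2s}$.

It remains to treat $D=0$ with $\ell_v=2$, so that $k=0$ and $d_v=3$. Use the perturbations
$$cn^{-1/2}|j|^{-1}\cos(\pi j_1y_{v1}/\lambda)\cos(\pi j_2y_{v2}/\lambda),\qquad 1\le j_1,j_2\le n^{1/(2s+2)}.$$
The sum of their $C^s$ norms is at most $Cc$, and each satisfies $n\|\psi_j\|_B^2\le C$. Choose $M$ so that its image under $y_v$ is Lebesgue measure on $[0,\lambda]^2$. Then (A.8) gives $R_n\ge cn^{-1}\sum_j|j|^{-2}\ge cn^{-1}\log n$. ∎

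*A.6. Proof of Theorem 4.3.*

*Step 1: summability.* Given $\varphi=\sum_va_vw_v(y_v)\in\mathcal H_0$, let $g_\tau$ have aggregators $U_v+\tau w_v$. For small $\tau$ it belongs to $\mathcal F_0(\mathcal T)$. Moreover, $(g_\tau-g)/\tau\to\varphi$ uniformly, together with first derivatives.

Let $\bar\Pi_v$ be the $L_2$ projection onto the closure of the increasing union of the spaces $\mathcal S_v(g,2^{-i})$. Apply Proposition 3.3 to $g_\tau$, expanding about $g$, and take the inner product with $g_\tau-g$. Letting $\tau\to0$, we obtain $\|\varphi\|\le C\sum_v\|\bar\Pi_v\varphi\|$. This extends to all $\varphi\in\mathcal H$.

For any orthonormal basis $\{\varphi_\nu\}$ of $\mathcal H$, Bessel's inequality gives $\sum_\nu\langle\psi,\varphi_\nu\rangle^2\le C\|\psi\|_*^2$. Lemma 3.2, with $d_v=2$ and $\ell_v=1$, and monotone convergence now show that $\sum_\nu\|\bar\Pi_v\varphi_\nu\|^2\le C$. Thus the embedding of $\mathcal H$ in $L_2$ is Hilbert–Schmidt, and the spectral theorem supplies the required basis.

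*Step 2: linearisation.* Let $g'\in\mathcal F_0(\mathcal T)$ and $\epsilon=\|g'-g\|$. The remainder $\Delta$ in the expansion (3.2) of $g'$ about $g$ has bounded $C^{s-1}$ norm. Hence $\|\Delta\|_B\le C(\lambda^{-1}\|\Delta\|+\lambda^{s-2})$ for $0<\lambda\le1$, and so
$$\inf_{\varphi\in\mathcal H}\|g'-g-\varphi\|_I\le C\epsilon^{(1+\kappa)(s-2)/(s-1)}.\tag{A.9}$$
The exponent exceeds 1 precisely when $(s-2)^2>2+p/2$.

By Appendix A.4, $\|\tilde g-g\|^2=O_p(n^{-1}\log n)$. With probability tending to 1, therefore, $g-\tilde g\in\mathcal E$. On this event, (A.9) shows that every $e\in\mathcal E$ is within $O(n^{-1/2-c})$ of $\mathcal H$ in the norm $\|\cdot\|_I$.

*Step 3: comparison weights.* Put $\gamma_i^*=m^{-1}\sum_\nu\varphi_\nu\,\Sigma^{-1}\nabla_B\varphi_\nu(X_i)$. By the law of large numbers, $mV(\gamma^*)\to\sum_\nu\mu_\nu$. Write $\langle\cdot,\cdot\rangle_m$ for the sample version of $\langle\cdot,\cdot\rangle_I$, and $\Pi_{\mathcal H}$ for projection onto $\mathcal H$ in $\langle\cdot,\cdot\rangle_I$. Then
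$$\sum_i\gamma_i^{*\rm T}\nabla_Be(X_i)-e=\sum_\nu\big(\langle\varphi_\nu,e\rangle_m-\langle\varphi_\nu,e\rangle_I\big)\varphi_\nu+(\Pi_{\mathcal H}e-e).$$
Step 2 bounds the last term.

The interpolation inequality in Appendix A.3 gives $\sup_{\mathcal E}\|\nabla_Be\|_\infty\le\delta$, where $\delta=C(n^{-1/2}\log n)^\kappa$. Conditional on $\tilde g$, apply the maximal inequality of Appendix A.1 with envelope $C\delta|\nabla_B\varphi_\nu|$. This gives, uniformly in $\nu$,
$$E\sup_{e\in\mathcal E}\big(\langle\varphi_\nu,e\rangle_m-\langle\varphi_\nu,e\rangle_I\big)^2\le Cm^{-1}\delta^{2-1/(s-1)}.$$
Multiplying by $\mu_\nu$ and summing, we conclude that $b(\gamma^*)^2=O_p(n^{-1-c})$. The minimising property of $\hat\gamma$ implies that
$$mV(\hat\gamma)\le\sum_\nu\mu_\nu+o_p(1),\qquad b(\hat\gamma)=o_p(n^{-1/2}).\tag{A.10}$$

*Step 4: convergence of the weights.* Define $A\varphi=\sum_i\hat\gamma_i^{\rm T}\nabla_B\varphi(X_i)$. The Cauchy–Schwarz inequality gives $\|A\varphi\|^2\le mV(\hat\gamma)\langle\varphi,\varphi\rangle_m$. For $\varphi\in\mathcal H_0$ and $\tau=n^{-1/2}$, both $g_\tau-\tilde g$ and $g-\tilde g$ lie in $\mathcal E$ with probability tending to 1. Subtracting the corresponding bias bounds and dividing by $\tau$ shows that $A\varphi\to\varphi$ in probability. By density, the same is true for each $\varphi\in\mathcal H$.

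The cross term in the expansion of $mV(\hat\gamma-\gamma^*)$ is $-2\sum_\nu\langle A\varphi_\nu,\varphi_\nu\rangle$. The part of this series with $\nu>N$ is bounded in absolute value by
$$2\Big\{mV(\hat\gamma)\sum_{\nu>N}\mu_\nu\langle\varphi_\nu,\varphi_\nu\rangle_m\Big\}^{1/2}.$$
Hence the cross term converges in probability to $-2\sum_\nu\mu_\nu$. By (A.10), $mV(\hat\gamma-\gamma^*)\to0$ in probability.

The weights are independent of the errors in the second subsample. Consequently,
$$\check g-g=\frac1m\sum_i\sum_\nu\{\nabla_B\varphi_\nu(X_i)^{\rm T}\Sigma^{-1}\varepsilon_i\}\,\varphi_\nu+o_p(n^{-1/2})$$
in $L_2$. For each $i$, the coefficients in braces are uncorrelated with unit variance. Since $m/n\to1$, both limits follow from the central limit theorem in Hilbert space.

For normal errors, the path $g_\tau$ has score $\nabla_B\varphi(X)^{\rm T}\Sigma^{-1}\varepsilon$. The influence function of $\langle\check g,\psi\rangle$ has this form, with $\varphi=\sum_\nu\langle\psi,\varphi_\nu\rangle\varphi_\nu$. That function is the representer in $\mathcal H$ of the functional $\langle\cdot,\psi\rangle$. The influence function is therefore the efficient one; see van der Vaart (1998, Section 25.3). ∎

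*A.7. Proof of Theorem 6.1(a).* Put $P=p-1$ and $\eta=(x_j-x_p)_{j\le P}$. Let $\mathcal V\subset L_2(\mathcal R)$ be the space of functions of $\eta$, which contains $g-x_p$. Under Lebesgue measure $\eta$ has density $\varpi(\eta)=\int_0^1\iota(\eta,x_p)\,dx_p$, where $\iota$ is the indicator that $\eta+x_p\mathbf 1\in[0,1]^P$.

Take $N$ orthonormal functions $\psi\in\mathcal V$, and use (A.1) with $x''=x_p$. Bessel's inequality in $L_2(\varpi)$ gives, for each $j$,
$$\sum_\psi\int\psi_j^2\,dx_p\le2^P\iint\frac{\iota(\eta,x_p)}{\varpi(\eta)}\,d\eta\,dx_p\le4^P.$$
Choosing $h=N^{-1/P}$ in (A.1), and noting that $P\ge3$, we obtain $\sum_\psi\|\psi\|_*^2\le CN^{1-2/P}$.

Let $\mathcal V_N$ be spanned by the first $N$ eigenfunctions of the compact quadratic form $\|\cdot\|_*^2$ on $\mathcal V$. By Lemma 3.1, the component of $g-x_p$ in $\mathcal V_N$ can be estimated with risk at most $CN^{1-2/P}/n$. On the orthogonal complement of $\mathcal V_N$ in $\mathcal V$ we have $\|\psi\|_*^2\le CN^{-2/P}\|\psi\|^2$.

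To estimate the remaining component, $u$ say, we combine minimum-distance selection (Yatracos, 1985) with medians of block estimates (see Lugosi and Mendelson, 2019). By the entropy bound for Hölder balls, the possible values of $u$ have a net with at most $e^N$ members and radius $\epsilon=CN^{-s/(d-1)}$. Let $\Psi$ be the set of normalised differences of its members.

For each $\psi\in\Psi$, estimate $\langle u,\psi\rangle$ by Lemma 3.1 on each of $24N$ disjoint blocks of equal size, and let $\tilde\theta(\psi)$ be the median. By the inequalities of Chebyshev and Hoeffding,
$$\max_{\psi\in\Psi}|\tilde\theta(\psi)-\langle u,\psi\rangle|\le\zeta\equiv C(N^{1-2/P}/n)^{1/2},$$
except with probability at most $e^{2N}e^{-3N}$.

Choose the net point $\hat u$ that minimises $\max_\Psi|\tilde\theta(\psi)-\langle\hat u,\psi\rangle|$, and let $u^*$ be the net point nearest to $u$. Taking $\psi$ proportional to $\hat u-u^*$ shows that $\|\hat u-u^*\|\le2(\epsilon+\zeta)$ outside the exceptional event. The total risk is thus at most
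$$C\big(N^{-2s/(d-1)}+n^{-1}N^{1-2/P}+e^{-N}\big).$$
Take $N\asymp n^{(d-1)/(2s+D^*)}$. This is $o(n)$, because $D^*\ge d-3$ and $s\ge2$, so the blocks are nonempty. ∎

*A.8. Proof of Theorem 6.1(b).* Keep $P$ and $\eta$ as above, and put $r=d-1$. For a positive integer $N$, put $h=2^{-N/\alpha}$.

*Step 1: a smooth code for small boxes.* Starting from $[0,\frac12]$, at stage $i$ delete the middle fraction $(i+1)^{-2}$ of each remaining interval. After stage $i$ there are $2^i$ intervals. Their common length is of exact order $2^{-i}$, and the gaps between them are at least $c2^{-i}i^{-2}$.

By mollification there is a function $\beta_i$ on $\mathbb R$, with $\|\beta_i\|_{C^s}\le C(2^ii^2)^s$, which equals 0 on the left member and 1 on the right member of each pair of intervals created at stage $i$. For $i\le N$ and $j\le P$, put $\nu(i,j)=(N-i)P+j-1$. With $\mathbf e_0,\dots,\mathbf e_{r-1}$ denoting the unit vectors of $\mathbb R^r$, define
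$$W(\eta)=\sum_{j\le P}\sum_{i\le N}h\,2^{\lfloor\nu(i,j)/r\rfloor}\,\beta_i(\eta_j)\,\mathbf e_{\nu(i,j)\bmod r}.$$
Since $P/r\le1/\alpha$, the coefficient of $\beta_i$ is at most $2^{-(i-1)/\alpha}$. Since $1/\alpha>s$, it follows that $W$ is a sum of univariate functions whose $C^s$ norms are bounded uniformly in $N$.

Call a product of $P$ stage-$N$ intervals a box. On each box $I$, the function $W$ takes a constant value $W_I\in h\mathbb Z^r$. Different boxes have different values, by uniqueness of binary expansions.

*Step 2: cancellation outside the boxes.* Let $\beta$, with $0\le\beta\le1$, consist of a rescaled copy of one fixed smooth bump on each stage-$N$ interval. Then $\|h\beta\|_{C^s}\le C$. For $S\subseteq\{1,\dots,P\}$, put
$$W^S(\eta)=W(\eta)+\frac h{4P}\sum_{j\in S}\beta(\eta_j)\,\mathbf e_0.$$
Choose a smooth function $\chi$, supported in $(-\frac12,\frac12)^r$, with $\chi(t\mathbf e_0)=t^P/P!$ for $0\le t\le\frac14$. For signs $\omega_I$, define $u_\omega(y)=h^s\sum_I\omega_I\chi\{(y-W_I)/h\}$. Its $C^s$ norm is bounded. We claim that
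$$\sum_S(-1)^{P-|S|}u_\omega\{W^S(\eta)\}=\frac{h^s}{(4P)^P}\sum_I\omega_I\,1(\eta\in I)\prod_{j\le P}\beta(\eta_j).\tag{A.11}$$
If $\eta$ lies in no box, then $\beta(\eta_j)=0$ for some $j$, and the terms on the left cancel in pairs. If $\eta\in I$, only the bump centred at $W_I$ contributes. In that case (A.11) is the identity $\sum_S(-1)^{P-|S|}(\sum_{j\in S}t_j)^P=P!\prod_jt_j$.

*Step 3: realisation as a network.* By Appendix A.5, a nest may compute the mean of its arguments plus any function of their differences having small $C^s$ norm. In particular, a binary nest can compute $\frac12(x_j+x_p)$ plus a small function of $\eta_j$. Combine $P$ such nests by repeated pairwise averaging. The result is a channel computing $\bar x+\sum_jw_j(\eta_j)$, where $\bar x$ is a fixed linear function and the $w_j$ are arbitrary functions of small $C^s$ norm.

For each $S$, use $r$ channels to compute the components of $\bar x\mathbf 1+c_1W^S$, and one to compute $\bar x$. Feed these into a nest with $d$ arguments. Its relative prices are then $c_1W^S$. Let it add a small multiple of $(-1)^{P-|S|}u_\omega(W^S)$ to the mean of its arguments.

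Finally, combine these $2^P$ nests by pairwise averaging, choosing the multiples to offset the averaging weights. All the constants can be fixed independently of $N$ so that (2.3) holds. The output is a function that does not depend on $\omega$, plus a fixed positive multiple of (A.11).

*Step 4: the lower bound.* The density $\varpi$ lies between $\frac12$ and 1 on $[0,\frac12]^P$. The $2^{NP}$ perturbations $\psi_I$ in (A.11) have disjoint supports, and satisfy
$$\|\psi_I\|^2\ge ch^{2s}2^{-NP},\qquad \|\psi_I\|_B^2\le Ch^{2s}2^{-N(P-2)}=Ch^{2s+\alpha(p-3)}.$$
Choose $N$ so that $h^{2s+\alpha(p-3)}\asymp1/n$. Then (A.8) gives $R_n\ge ch^{2s}$, as required. If $p-1>s(d-1)$ we may take $\alpha=(d-1)/(p-1)$, for which $\alpha(p-3)=D^*$. ∎

## REFERENCES

BLACKORBY, C., PRIMONT, D. AND RUSSELL, R.R. (1978). *Duality, Separability, and Functional Structure*. New York: North-Holland.

BROGAT-MOTTE, L., BONA-PELLISSIER, J., MEANTI, G. AND ROSASCO, L. (2026). Fast learning rates for physics-informed kernel methods. arXiv:2609.18901.

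DAI, X. (2022). Nonparametric estimation via partial derivatives. arXiv:2209.07672.

DAI, X. AND CHIEN, P. (2017). Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850.

DONOHO, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

DOUMÈCHE, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

FUSS, M.A. (1977). The demand for energy in Canadian manufacturing. *J. Econometrics* **5**, 89–116.

GORMAN, W.M. (1968). The structure of utility functions. *Rev. Econom. Stud.* **35**, 367–390.

HALL, P. AND YATCHEW, A. (2007). Nonparametric estimation when data on derivatives are available. *Ann. Statist.* **35**, 300–323.

HALL, P. AND YATCHEW, A. (2010). Nonparametric least squares estimation in derivative families. *J. Econometrics* **157**, 362–374.

HIRSHBERG, D.A. AND WAGER, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206–3227.

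HOROWITZ, J.L. AND MAMMEN, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35**, 2589–2619.

KOLMOGOROV, A.N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* **114**, 953–956.

LEONTIEF, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica* **15**, 361–373.

LINTON, O. AND NIELSEN, J.P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* **82**, 93–100.

LIU, W., CHATZI, E. AND LAI, Z. (2025). On the rate of convergence of Kolmogorov–Arnold network regression estimators. arXiv:2509.19830.

LUGOSI, G. AND MENDELSON, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* **47**, 783–794.

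MENZEL, K. (2021). Structural sieves. arXiv:2112.01377.

SATO, K. (1967). A two-level constant-elasticity-of-substitution production function. *Rev. Econom. Stud.* **34**, 201–218.

SCHMIDT-HIEBER, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48**, 1875–1897.

SCHMIDT-HIEBER, J. (2021). The Kolmogorov–Arnold representation theorem revisited. *Neural Networks* **137**, 119–126.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

VAN DER VAART, A.W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

VAN DER VAART, A.W. AND WELLNER, J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

WHITNEY, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* **1**, 514–517.

YATRACOS, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–774.
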